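# A Lower Bound for the Tapia–Zhang Vertex Iteration on Gaussian Linear Programs with One Zero Basic Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia and Zhang showed that an iteration on the diagonal of a scaled projection matrix converges at least Q-cubically to the 0–1 vector of a nearby nondegenerate vertex. We show that, on a natural class of random programs, one zero basic variable destroys this convergence. The constraint matrix is $m\times n$ Gaussian, with $m/n$ bounded away from 0 and 1. The optimal vertex has $m-1$ positive variables, and the objective is the sum of the others. The iteration starts far along the central path or at a small, bounded random perturbation of the vertex. With probability tending to one, $m+n^{\Omega(1)}$ components then remain near 1 forever. The same holds for the variant of any fixed order $\alpha>2$. For starts on the central path and order $(\ln n)^\nu$, the critical exponent is $2/3$: the probability of converging to a basis stays away from one if $0<\nu<2/3$, and tends to one if $\nu>2/3$ and $\nu\ne1$.

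**Keywords:** Linear programming, degenerate vertex, indicator, leverage scores, lower bound.

## 1 Introduction

Consider the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$. Tapia and Zhang [1] gave an iteration that turns a point near a nondegenerate optimal vertex $x^*$ into the 0–1 vector of its basis. Each step raises the current vector to the fourth power and uses the result to weight the columns of $A$. Replacing the exponent 4 by $\alpha$ gives a method of order $\alpha$ at essentially the same cost. The order is therefore easy to improve, and we ask whether the hypothesis of nondegeneracy can be weakened as well.

The mildest weakening allows $x^*$ to have $m-1$ positive variables. For a generic matrix, any one further column completes a basis of $x^*$, so the iteration need only pick one. There is good reason to expect that it will. When the $m-1$ known columns are projected out, a problem with one row remains, and on such a problem the iteration converges to a unit vector unless there is an exact tie.

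We show that this expectation is wrong. Let $A$ be Gaussian, with $m/n$ bounded away from 0 and 1, and let $c^Tx$ be the sum of the variables that vanish at $x^*$. Our results concern the limit $n\to\infty$.

- Fix $\alpha>2$. Start at any point sufficiently far along the central path, or at a sufficiently small perturbation of $x^*$ with independent, identically distributed, bounded, nonzero entries. With probability tending to one, after $O(\log\log n)$ steps the iteration has permanently selected $m+n^{\Omega(1)}$ columns. Its stopping test is never met with a tolerance below $1/n$ (Theorem 3.1).
- Let $\alpha=(\ln n)^{\nu+o(1)}\to\infty$, and start sufficiently far along the central path. The probability of converging to a basis tends to zero if $\nu<2/3$ and $\nu\neq1/2$. It stays away from one if $\nu=1/2$. It tends to one if $\nu>2/3$ and $\nu\ne1$ (Theorem 4.1).

The cause is the poor conditioning of a nearly square Gaussian matrix. A column becomes permanently selected once its weight reaches a small negative power of $n$. For fixed $\alpha$, many columns reach this level before the competition among them is decided.

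Section 2 describes the iteration, earlier work and the test problems. Section 3 treats fixed order and Section 4 growing order. Section 5 gives an explicit example, and Section 6 discusses the scope of the results.

## 2 The Algorithm and the Test Problems

Let $a_1,\dots,a_n$ be the columns of $A$, assumed nonzero. For $w>0$ define

$$M(w)=\sum_i w_ia_ia_i^T,\qquad \sigma_i(w)=w_i\,a_i^TM(w)^{-1}a_i .$$

The $\sigma_i(w)$, now usually called leverage scores, form the diagonal of an orthogonal projection of rank $m$. Hence $0<\sigma_i(w)\le1$ and $\sum_i\sigma_i(w)=m$. Since the trace of a positive semidefinite matrix bounds its norm, every index set $D$ satisfies

$$\sum_{i\in D}w_ia_ia_i^T\preceq\Big(\sum_{i\in D}\sigma_i(w)\Big)M(w). \tag{2}$$

Tapia and Zhang [2] used $\sigma$ as an indicator of the optimal basis, also under certain types of degeneracy. El-Bakry, Tapia and Zhang [3] compared indicators for interior point methods. In those papers an indicator is evaluated at the iterates of the interior point method. The method of [1] feeds $\sigma$ back into itself, and is the case $\alpha=4$ of the following.

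**Algorithm 1** *Given $x$ with no zero component, an exponent $\alpha$ and a tolerance $\varepsilon\ge0$, put $p^0=x$ and*

$$w^k_i=|p^k_i|^\alpha,\qquad p^{k+1}=\sigma(w^k).$$

*Stop at the first $k\ge1$ for which $\min(p_i^k,1-p_i^k)\le\varepsilon$ for all $i$.*

Statements about convergence refer to the infinite sequence $\{p^k\}$. For $0<\alpha<1$ the iteration computes Lewis weights [4], and Padmanabhan [5] proved global linear convergence. For $\alpha=1$ it is the multiplicative algorithm for D-optimal design; see Yu [6]. For $\alpha>1$ we know of no published analysis beyond the local theorem of [1].

Write $\chi_B$ for the 0–1 vector of an index set $B$. Suppose that $\alpha>1$ and $p^k\to\chi_B$ for a basis $B$. Then

$$p_i^{k+1}=(p_i^k)^\alpha\big(\|A_B^{-1}a_i\|^2+o(1)\big)\quad(i\notin B),\qquad \|p^k-\chi_B\|_1=2\sum_{i\notin B}p_i^k .$$

So the Q-order is exactly $\alpha$. In particular, the method of [1] has order four.

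We call a run *trapped* if more than $m$ components stay at or above $1/2$ from some step on. The components sum to $m$, so a trapped run has no 0–1 limit point.

**The test problems.** Fix $\rho>0$, let $\rho n\le m\le(1-\rho)n$, and put $L=\ln n$. The entries of $A$ are independent standard normal variables. Let

$$S=\{1,\dots,m-1\},\qquad N=\{m,\dots,n\}.$$

Take any $x^*$ that is positive on $S$ and zero on $N$, and set $b=Ax^*$ and $c=\chi_N$. Almost surely $x^*$ is the unique solution of (1), and its bases are the sets $S\cup\{l\}$ with $l\in N$. We abbreviate "with probability tending to one" to "w.h.p."

Let $h_i$, $i\in N$, be independent of each other and of $A$. They have a common fixed distribution with $0<|h_i|\le1$ and $\operatorname{ess\,sup}|h_i|=1$. Our set of starting points $X(h)$ consists of all $x$ such that, for some $0<\tau\le n^{-2}\min_{j\in S}x_j^*$,

$$x_j\ge x_j^*/2\quad(j\in S),\qquad \Big|\frac{x_i}{\tau h_i}-1\Big|\le n^{-1/3}\quad(i\in N).$$

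This covers perturbations $x^*+\tau h$ with $h$ uniform on $[-1,1]^n$, similar to those tested in [1]. Lemma 2.1 shows that the all-ones vector $h=\mathbf 1$ covers the central path.

Let $G=A_SA_S^T$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$ and orthonormal eigenvectors $v_1,\dots,v_m$. For $i\in N$ put

$$a_{ir}=v_r^Ta_i,\qquad g_i=a_{i1},\qquad \bar a_i=a_i-g_iv_1 .$$

Given $A_S$, the $a_{ir}$ are independent standard normal variables. We will use the tail estimate

$$\Pr(g_i^2>t)=(1+o(1))\sqrt{2/(\pi t)}\,\exp(-t/2)\qquad(t\to\infty). \tag{3}$$

**Lemma 2.1** *W.h.p. the central path $x(\mu)$ exists and lies in $X(\mathbf 1)$ for all sufficiently small $\mu>0$.*

**Proof:** W.h.p. the $g_i$ take both signs, $\max g_i^2\le2L$, $|\sum g_i|\le n^{0.55}$ and $\sum g_i^2\ge\rho n/2$. Choose $d_N>0$ with $\sum g_id_i=0$ and extend it to $d\in\ker A$. A short step from $x^*$ along $d$ is strictly feasible. A small positive multiple of a solution of $A_S^Ty=-\mathbf 1$ is strictly dual feasible.

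Hence the path exists, $x_i(\mu)z_i(\mu)=\mu$ and $x(\mu)\to x^*$. Moreover, the dual slack $z(\mu)$ tends to the analytic center of the dual optimal face [7]. On that face $z_S=0$ and $z_i=1+tg_i$ for $i\in N$. The center is given by the zero of the decreasing function

$$\sum_N\frac{g_i}{1+tg_i}=\sum_N g_i-t\sum_N\frac{g_i^2}{1+tg_i}.$$

This function changes sign on $[-n^{-0.4},n^{-0.4}]$. Thus $x_i(\mu)/\mu\to1+O(n^{-0.4}\sqrt L)$ for $i\in N$, and we may take $\tau=\mu$. $\square$

## 3 The Failure of Fixed Order

The lemmas of this section cover two cases: either $\alpha>2$ is fixed, or $h=\mathbf 1$ and $\alpha\to\infty$ with $\alpha\le L^{O(1)}$. All inequalities are for sufficiently large $n$. No constant or exceptional event depends on $x^*$ or on the choice of $x\in X(h)$.

We first quote the matrix Chernoff bound, in a form that follows from Tropp [8, Theorem 1.1].

**Lemma 3.1** *Let $Y_1,\dots,Y_q$ be independent positive semidefinite $m\times m$ matrices with $\|Y_i\|\le R$ and $\sum\mathbf E\,Y_i=I$. Then $\frac12I\preceq\sum Y_i\preceq2I$, except with probability at most $2m\exp(-1/(8R))$.*

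Define

$$\eta=\min\Big\{\frac16,\frac{\alpha-2}{3\alpha}\Big\},\qquad \delta=\frac{\eta}{\ln(2/\eta)},\qquad \gamma=\frac13\exp(-4/\delta).$$

For large $n$ these are positive constants, and $(\alpha-1)(1-3\eta)\ge1+3\eta$. The columns in $N$ will compete according to the scores $\xi_i=|h_i|^{\alpha-1}g_i^2$. Put

$$N(\theta)=\{i\in N:\xi_i\ge2\theta L\},\qquad U=N(\gamma),\qquad D=N\setminus U .$$

**Lemma 3.2** *The following hold w.h.p.*

1. *For all $i\in N$ we have $g_i^2\le2L$, $a_{ir}^2\le6L$ for all $r$, and $\sum_{r=2}^Ra_{ir}^2\ge R/4$ for $L^2\le R\le m$.*
2. *For all $i\in N$ we have $\bar a_i^TG^+\bar a_i\le\kappa:=6nL^3$.*
3. *Let $J=\lfloor n^{1-\gamma}\rfloor$. For every $T\supset S$ with $|T\setminus S|=J$ and every $i\in T$,*
$$a_i^T\Big(\sum_{j\in T\setminus\{i\}}a_ja_j^T\Big)^{-1}a_i\ge n^\gamma/L^2 .$$
4. *For each of finitely many fixed $\theta\in(0,1)$, we have $n^{1-\theta-o(1)}\le|N(\theta)|\le n^{1-\theta}$.*

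**Proof:** Part 1 follows from (3), the exponential lower tail of the chi-squared distribution, and union bounds.

For part 2 we use the standard identity $\operatorname{tr}G^+=\sum_{j\in S}d_j^{-2}$, where $d_j$ is the distance from $a_j$ to the span of the other columns in $S$. Each $d_j^2$ is chi-squared with two degrees of freedom, so its density is at most $1/2$. Thus w.h.p. all $d_j^2\ge n^{-2}$, and $\mathbf E[d_j^{-2};\,d_j^2\ge n^{-2}]\le L+1$. Markov's inequality gives $\operatorname{tr}G^+\le nL^2$ w.h.p. Now apply $a_{ir}^2\le6L$.

For part 3 fix $T$ and $i$, and rotate $a_i$ onto the first coordinate axis. The quadratic form becomes $\|a_i\|^2/V$, where $V$ is the squared distance from the first row of an $m\times(m+J-2)$ Gaussian matrix to the span of the other rows. So $V$ is chi-squared with $J-1$ degrees of freedom. From $\mathbf E\exp(V/4)\le2^{J/2}$ we get $\Pr(V>8JL)\le2^{J/2}n^{-2J}$. There are at most $n^{J+1}$ pairs $(T,i)$, and w.h.p. all $\|a_i\|^2\ge m/2$. Hence w.h.p. every such form is at least $m/(16JL)\ge n^\gamma/L^2$.

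For part 4, the bound $\xi_i\le g_i^2$ and (3) give $\mathbf E|N(\theta)|=o(n^{1-\theta})$. For each fixed $u<1$, the event $|h_i|^{\alpha-1}\ge u$ has constant positive probability. It follows that $\mathbf E|N(\theta)|\ge n^{1-\theta-o(1)}$. Apply Markov's and Chebyshev's inequalities to the binomial variable $|N(\theta)|$. $\square$

From now on we assume these conclusions. They imply that $1\le\xi_i\le g_i^2\le2L$ and $|h_i|\ge\theta$ for $i\in N(\theta)$.

The next lemma compares one step of the algorithm with a step on the problem with one row.

**Lemma 3.3** *Let $w>0$ and $Z=\sum_Nw_ig_i^2$. Then*

$$\sigma_i(w)\ge w_ig_i^2/Z\qquad(i\in N). \tag{4}$$

*If $\zeta:=\big(\kappa\sum_Nw_i/\min_Sw_j\big)^{1/2}\le1/2$, then also*

$$\sigma_i(w)=\frac{w_i}{Z}\big(g_i^2+O(L\zeta)\big)\quad(i\in N),\qquad \sum_S(1-\sigma_j(w))=\sum_N\sigma_i(w)-1=O(\zeta).$$

**Proof:** Write $M=M(w)$. Since $v_1^TMv_1=Z$, the Cauchy–Schwarz inequality gives $g_i^2\le Z\,a_i^TM^{-1}a_i$. This is (4).

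Let $M_S=\sum_Sw_ja_ja_j^T$. By Lemma 3.2, $\bar a_i^TM_S^+\bar a_i\le\kappa/\min_Sw_j$. For $u\perp v_1$, the quadratic form of $M$ at $tv_1+u$ equals

$$u^TM_Su+Zt^2+2t\sum_Nw_ig_i\,\bar a_i^Tu+\sum_Nw_i(\bar a_i^Tu)^2 .$$

By Cauchy–Schwarz, the last term is at most $\zeta^2u^TM_Su$. The third term is then at most $\zeta(Zt^2+u^TM_Su)$ in absolute value. Hence $M_0=M_S+Zv_1v_1^T$ satisfies $(1-\zeta)M_0\preceq M\preceq(1+2\zeta)M_0$, and

$$\sigma_i(w)=(1+O(\zeta))\,w_i\big(g_i^2/Z+\bar a_i^TM_S^+\bar a_i\big).$$

The estimate for $\sigma_i$ follows from $g_i^2\le2L$ and $Z\,\bar a_i^TM_S^+\bar a_i\le2L\zeta^2$. Summing over $N$ gives at most $(1+O(\zeta))(1+\zeta^2)$. The remaining identity holds because $|S|=m-1$. $\square$

Let $s_k=1+\alpha+\dots+\alpha^{k-1}$, and let $k_0$ be the least $k$ with $s_k>\delta L$. Up to step $k_0$ the iterates have an almost explicit form.

**Lemma 3.4** *Let $x\in X(h)$ and $1\le k\le k_0$. There are $C_k>0$ and numbers $e_i^k$, with $|e_i^k|\le n^{-\eta}$ and $\xi_i+e_i^k>0$, such that*

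$$p_i^k=C_k|h_i|(\xi_i+e_i^k)^{s_k}\quad(i\in N),\qquad \sum_S(1-p_j^k)\le n^{-\eta}. \tag{5}$$

*If $k<k_0$, then $\max_Np_i^k\le n^{-1+3\eta}$.*

**Proof:** For $w^0$ we have $\zeta^2\le\kappa n(4/n^2)^\alpha\le96L^3/n^2$. Lemma 3.3 gives

$$p_i^1=C_1|h_i|\big(\xi_i+O(\alpha Ln^{-1/3})\big),$$

and (5) follows for $k=1$.

Suppose that (5) holds for some $k<k_0$. Since $s_k\le\delta L$, every $i\in N(\eta)$ satisfies

$$p_i^k\ge\eta(\eta/2)^{\delta L}\max_{l\in N}p_l^k=\eta n^{-\eta}\max_{l\in N}p_l^k .$$

There are at least $n^{1-\eta-o(1)}$ such indices, and $\sum_Np_i^k\le2$. Hence $\max_Np_l^k\le n^{-1+3\eta}$. It follows that

$$\sum_Nw_i^k\le2n^{-(\alpha-1)(1-3\eta)}\le2n^{-1-3\eta},\qquad \min_Sw_j^k\ge1/2 .$$

Thus $\zeta^2\le24L^3n^{-3\eta}$, and both error terms in Lemma 3.3 are at most $n^{-\eta}$. We obtain

$$p_i^{k+1}=C_{k+1}|h_i|(\xi_i+e_i^k)^{\alpha s_k}(\xi_i+e_i'),\qquad |e_i'|\le n^{-\eta}.$$

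The last factor is positive because $p_i^{k+1}>0$. A weighted geometric mean of two positive numbers lies between them, and $s_{k+1}=\alpha s_k+1$. This proves (5) for $k+1$. $\square$

We next develop bounds that hold for all later steps.

**Lemma 3.5** *Let $w>0$, with $w_j\ge1/2$ on $S$. If $l\in U$ and $w_l\le1$, then $\sigma_i(w)\le nL^5w_i/w_l$ for all $i\in N$.*

**Proof:** Use the norm $\|u\|_*^2=u^TM(w)^{-1}u$. We have $\|a_l\|_*^2\le1/w_l$. Since $M(w)\succeq G/2$ and $\bar a_i$ lies in the range of $G$, we also have $\|\bar a_i\|_*^2\le2\kappa$. Write

$$a_i=(g_i/g_l)(a_l-\bar a_l)+\bar a_i,$$

where $(g_i/g_l)^2\le2L$. Then $\|a_i\|_*^2\le3(2L/w_l+4L\kappa+2\kappa)\le nL^5/w_l$. $\square$

**Corollary 3.1** *Let $B=S\cup\{l\}$ with $l\in U$. Suppose that, for some $k\ge1$, we have $w_j^k\ge1/2$ on $B$ and $p_i^k\le1/n$ outside $B$. Then the iterates converge to $\chi_B$.*

**Proof:** For $i\notin B$, Lemma 3.5 gives $p_i^{k+1}\le2n^{2-\alpha}L^5p_i^k\le p_i^k/2$. For $j\in B$,

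$$1-p_j^{k+1}\le\sum_{i\notin B}p_i^{k+1}\le2n^{2-\alpha}L^5\le\frac1{2\alpha}.$$

So the hypotheses hold at step $k+1$, and the claim follows by induction. $\square$

**Lemma 3.6** *Let $x\in X(h)$. For every $k\ge k_0$,*

$$p_i^k\le n^{-3}\quad(i\in D),\qquad w_j^k\ge1/2\quad(j\in S). \tag{6}$$

*Moreover, if $i\in S\cup U$ and $w_i^k\ge n^{-\gamma/2}$ for some $k\ge k_0$, then $p_i^{k'}\ge1-n^{-\gamma/3}$ for all $k'>k$.*

**Proof:** Use (5) to compare $i\in D$ with an index in $N(1/2)$, whose component is at most 1. This gives $p_i^{k_0}\le2(3\gamma)^{\delta L}=2n^{-4}$. Together with the second part of (5), it proves (6) at $k_0$.

Assume (6) at step $k$. Since $\sum_Np_i^k\ge1$, some $l\in N$ has $p_l^k\ge1/n$, and necessarily $l\in U$. Lemma 3.5 gives $p_i^{k+1}\le n^{1-2\alpha}L^5\le n^{-3}$ for $i\in D$. By (2),

$$(1-n^{-2})M(w^k)\preceq\sum_{j\in S\cup U}w_j^ka_ja_j^T\preceq M(w^k). \tag{7}$$

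Since $|U|\le J$, we can enlarge $S\cup U$ to a set $T$ as in part 3 of Lemma 3.2. Let $i\in S\cup U$ have $w_i^k\ge n^{-\gamma/2}$, and put

$$W=\sum_{j\in T\setminus\{i\}}a_ja_j^T,\qquad R=a_i^TW^{-1}a_i\ge n^\gamma/L^2.$$

All weights are at most 1, so the middle term of (7) is at most $W+w_i^ka_ia_i^T$. The Sherman–Morrison formula yields

$$p_i^{k+1}\ge(1-n^{-2})\frac{w_i^kR}{1+w_i^kR}\ge1-n^{-2}-L^2n^{-\gamma/2}\ge1-n^{-\gamma/3}.$$

In particular $w_i^{k+1}\ge1/2$. This applies to every $i\in S$, so (6) holds at $k+1$. Both assertions follow by induction. $\square$

It remains to show that many weights reach $n^{-\gamma/2}$. Lemma 3.3 ceases to be accurate before that point, and the weights then depend on all of $A$. We handle this with an estimate that is uniform over a one-parameter family of weights. The use of a matrix tail bound relative to $G+tI$ is borrowed from ridge leverage score sampling [9].

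**Lemma 3.7** *Fix $\beta\in(0,1)$. Let $\omega_i>0$, $i\in U$, be functions of $A_S$, $g$ and $h$, with maximum $\omega_{\max}$. Put*

$$M_t=G+t\sum_U\omega_ia_ia_i^T,\qquad q_i(t)=t\omega_i\,a_i^TM_t^{-1}a_i .$$

*W.h.p., for every $t>0$ at least one of the following holds.*

1. *There is $F>0$ such that $L^{-4}F\omega_i\le q_i(t)\le L^4F\omega_i$ for all $i\in U$.*
2. *For all $i\in U$ we have $q_i(t)\ge L^{-4}n^{-\beta}\omega_i/\omega_{\max}$.*

**Proof:** Rescale so that $\sum\omega_i=1$. The argument for (4) gives $q_i(t)\ge\omega_i/(2L)$. This proves alternative 2 if $\omega_{\max}\ge n^{-\beta}$, so assume that $\omega_{\max}<n^{-\beta}$.

The function $F(t)=\sum_rt/(\lambda_r+t)$ increases continuously from 1 to $m$, and $m\omega_{\max}\ge\rho$. Hence there is $t_*>0$ with $\omega_{\max}F(t_*)=n^{-\beta}$.

For $i\in U$, part 1 of Lemma 3.2 and $g_i^2\ge1$ give

$$R/L^2\le\sum_{r\le R}a_{ir}^2\le6LR\qquad(1\le R\le m).$$

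The numbers $t/(\lambda_r+t)$ are nonincreasing in $r$. Summation by parts therefore gives, for all $t>0$,

$$F(t)/L^2\le t\,a_i^T(G+tI)^{-1}a_i\le6LF(t). \tag{8}$$

The upper bound uses only $a_{ir}^2\le6L$.

To estimate $M_{t_*}$, condition only on $A_S,g,h$ (with all $g_i^2\le2L$) and on the event that $a_{ir}^2\le6L$ for all $i\in N$ and $r\ge2$. This fixes $U$, $\omega$ and $t_*$. The $a_{ir}$ with $r\ge2$ remain independent and symmetric, with variances in $[1/2,1]$. So the conditional mean $\bar M$ of $M_{t_*}$ satisfies

$$\tfrac12(G+t_*I)\preceq\bar M\preceq2L(G+t_*I).$$

By (8), each matrix $t_*\omega_i\bar M^{-1/2}a_ia_i^T\bar M^{-1/2}$ has norm at most $12Ln^{-\beta}$. Split the deterministic matrix $\bar M^{-1/2}G\bar M^{-1/2}$ into equal summands that obey the same bound. Lemma 3.1 shows that w.h.p.

$$\tfrac14(G+tI)\preceq M_t\preceq4L(G+tI)$$

at $t=t_*$. These inequalities also hold at $t=0$ and are affine in $t$, so they hold on $[0,t_*]$. With (8) they give

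$$\frac{\omega_iF(t)}{4L^3}\le q_i(t)\le24L\,\omega_iF(t)\qquad(0<t\le t_*),$$

which implies alternative 1. Finally, $M_t/t$ is nonincreasing in $t$. For $t>t_*$ we thus have $q_i(t)\ge q_i(t_*)$, which implies alternative 2. $\square$

We can now prove the main result.

**Theorem 3.1** *Consider the test problems of Section 2, and fix $\alpha>2$. There is $c_0>0$ such that, w.h.p., the following hold for every $x\in X(h)$.*

1. *At least $m+n^{c_0}$ indices $i$ satisfy $p_i^k\ge1-n^{-c_0}$ for all $k\ge\log_\alpha\ln n+O(1)$. In particular, the run is trapped.*
2. *If $\varepsilon<1/n$, Algorithm 1 never stops.*

**Proof:** Put $\beta=\gamma/(6\alpha)$, and let $k_1$ be the least $k$ with $s_k\ge L/\beta$. Then

$$k_0\le k_1\le k_0+O(1),\qquad k_1=\log_\alpha L+O(1),\qquad s_{k_1}\le2\alpha L/\beta .$$

Apply Lemma 3.7 to the boundedly many vectors $\omega_i=\xi_i^{s_k}$ with $k_0<k\le k_1$. We claim that, for some $k\in[k_0,k_1]$,

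$$p_i^k\ge n^{-2\beta}\big(\xi_i/(2L)\big)^{s_k}\qquad\text{for all }i\in U. \tag{9}$$

Write $\approx$ for equality up to a factor $L^{\pm O(1)}$, uniformly in $i$. Call step $k$ *regular* if $p_i^k\approx t\xi_i^{s_k}$ on $U$ for some $t>0$. The implied constants may grow from step to step, which is harmless because $k_1-k_0$ is bounded. Step $k_0$ is regular by (5), since $|h_i|\ge\gamma$ on $U$ and $s_{k_0}=O(L)$.

Suppose that step $k<k_1$ is regular. As $1\le\xi_i\le2L$ on $U$, we have $w_i^k\approx t^\alpha\omega_i$ with $\omega_i=\xi_i^{s_{k+1}}$. By (6) and (7), the matrices $M(w^k)$ and $M_{t^\alpha}$ bound each other up to factors $L^{O(1)}$. Hence $p_i^{k+1}\approx q_i(t^\alpha)$ on $U$. Under alternative 1 of Lemma 3.7, step $k+1$ is regular. Under alternative 2, (9) holds at step $k+1$.

Thus either (9) has been obtained, or step $k_1$ is regular. In the latter case we have $\sum_Up_i^{k_1}\ge1/2$, whereas

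$$\sum_U\big(\xi_i/(2L)\big)^{s_{k_1}}\le|N(1-\beta)|+n(1-\beta)^{L/\beta}\le n^\beta+1 .$$

Regularity then gives (9) at step $k_1$. This proves the claim.

Choose a constant $\theta\in(0,1/2)$ with $(1-\theta)^{2\alpha/\beta}\ge\exp(-\beta)$. For $i\in N(1-\theta)\subset U$, inequality (9) gives $p_i^k\ge n^{-3\beta}$, and so $w_i^k\ge n^{-\gamma/2}$. By Lemma 3.6, all components in $S\cup N(1-\theta)$ are at least $1-n^{-\gamma/3}$ after step $k_1$. There are at least $m-1+n^{\theta-o(1)}$ of them. Part 1 follows with $c_0=\min\{\theta/2,\gamma/3\}$.

For part 2, suppose that the test is passed at step $k$, and let $B=\{i:p_i^k\ge1-\varepsilon\}$. Then $\big||B|-m\big|\le n\varepsilon<1$, so $|B|=m$. If $k<k_0$, Lemma 3.4 gives $B\subset S$, which is impossible. If $k\ge k_0$, then (6) gives $B=S\cup\{l\}$ with $l\in U$. By Corollary 3.1 the iterates converge to $\chi_B$, contradicting part 1. $\square$

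## 4 The Critical Order

We now take $h=\mathbf 1$ and let the order grow. By (5), the early iterates are essentially proportional to $|g_i|^{2s_k}$ on $N$. Such a vector concentrates on a few indices when $s_k$ passes a multiple of $\ln n$. This is the freezing transition of Derrida's random energy model [10]. The outcome depends on the weight of the second-best column just after that transition.

Let $l$ and $l'$ index the largest and second largest $g_i^2$, and put $\Delta=g_l^2-g_{l'}^2$.

**Lemma 4.1** *The gap $\Delta$ converges in distribution to an exponential variable with mean 2. W.h.p., $g_l^2\ge2L-2\ln L$ and $\sum_N\exp\big((g_i^2-g_l^2)/2\big)\le L^2$.*

**Proof:** Define $t_n$ by $|N|\Pr(g_i^2>t_n)=1$. By (3), $t_n=2L-\ln L+O(1)$ and $|N|\Pr(g_i^2>t_n+u)\to\exp(-u/2)$. By the classical limit theorem for extremes [11], the two largest values of $g_i^2-t_n$ converge jointly to the two largest points of a Poisson process with intensity $\frac12\exp(-u/2)\,du$. This gives the first two assertions.

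Also $\mathbf E[\exp(g_i^2/2);\,g_i^2\le2L]=2\sqrt{L/\pi}$. Hence $\sum_N\exp(g_i^2/2)\le nL$ w.h.p. Divide by $\exp(g_l^2/2)\ge n/L$. $\square$

**Theorem 4.1** *Consider the test problems of Section 2. Let $\alpha\to\infty$, with $\ln\alpha/\ln\ln n\to\nu\in[0,\infty)$.*

1. *If $\nu<2/3$ and $\nu\ne1/2$, then w.h.p. the run from every $x\in X(\mathbf 1)$ is trapped.*
2. *If $\nu=1/2$, the same event has probability bounded away from zero.*
3. *If $\nu>2/3$ and $\nu\ne1$, then w.h.p. the run from every $x\in X(\mathbf 1)$ converges to $\chi_{S\cup\{l\}}$.*

**Proof:** Let $k_2$ be the least $k$ with $s_k\ge2L$, and put

$$s=s_{k_2},\qquad \Gamma=\frac{\alpha s\Delta}{2L^2}.$$

Then $2L\le s\le3\alpha L$. Since $\alpha\delta\ge2$, we also have $k_0\le k_2\le k_0+1$. By Lemma 4.1 we may assume that $1/L\le\Delta\le\sqrt L$ and $l,l'\in U$.

Consider any vector of the form

$$\hat p_i=\frac{(g_i^2+e_i)^s}{\sum_{j\in N}(g_j^2+e_j)^s},\qquad |e_i|\le n^{-\eta},\quad g_i^2+e_i>0. \tag{10}$$

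Since $\ln\big((g_l^2+e_l)/(g_{l'}^2\pm n^{-\eta})\big)=(1+o(1))\Delta/(2L)$, we have

$$(\hat p_{l'}/\hat p_l)^\alpha\ge n^{-(1+o(1))\Gamma},\qquad (\hat p_i/\hat p_l)^\alpha\le n^{-(1-o(1))\Gamma}\quad(i\ne l). \tag{11}$$

The inequalities $\ln u\le u-1$ and $s\ge2L$ give $\ln(\hat p_i/\hat p_l)\le(g_i^2-g_l^2)/2+o(1)$. Hence $\hat p_l\ge1/(2L^2)$ by Lemma 4.1. We draw two conclusions.

*(a) If $\nu<1$ and $\Gamma\le\gamma/4$, the run is trapped.* Formula (5) holds at step $k_2-1$. By (4) and the geometric mean argument of Lemma 3.4, we have $p_i^{k_2}\ge\hat p_i$ on $N$ for a vector of the form (10). Since $\nu<1$, we have $\hat p_l^{\,\alpha}\ge(2L^2)^{-\alpha}=n^{-o(1)}$. By (11), both $w_l^{k_2}$ and $w_{l'}^{k_2}$ are at least $n^{-\gamma/2}$. Lemma 3.6 now applies to the $m+1$ indices in $S\cup\{l,l'\}$.

*(b) If $k_2=k_0$ and $\Gamma\ge6$, the run converges to $\chi_{S\cup\{l\}}$.* By (5), the restriction of $p^{k_0}$ to $N$ is proportional to a vector of the form (10). So (11) gives $w_i^{k_0}/w_l^{k_0}\le n^{-5}$ for $i\in N\setminus\{l\}$. By Lemma 3.5, $p_i^{k_0+1}\le n^{-3}$ for these indices. The other $m$ components are then at least $1-n^{-2}$, and Corollary 3.1 applies.

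It remains to estimate $\Gamma$. All limits below are in probability.

- If $\nu<1/2$, then $\alpha s\le3\alpha^2L=o(L^2)$, so $\Gamma\to0$.
- If $1/2<\nu<1$, then $k_0=k_2=3$ and $\alpha s=L^{3\nu+o(1)}$. So $\Gamma\to0$ for $\nu<2/3$, and $\Gamma\to\infty$ for $\nu>2/3$.
- If $\nu>1$, then $k_0=k_2=2$ and $\alpha s=L^{2\nu+o(1)}$, so $\Gamma\to\infty$.

With (a) and (b), this proves parts 1 and 3.

Finally let $\nu=1/2$. If $\alpha^2\ge2L$, then $k_2=3$ and $\alpha s=L^{3/2+o(1)}$. Otherwise $\alpha s\le3\alpha^2L\le6L^2$. In both cases $\Gamma\le3\Delta$. The probability that $\Delta\le\gamma/12$ has a positive limit, so (a) proves part 2. $\square$

The exception at $\nu=1/2$ cannot be removed. For $\alpha=\sqrt{\delta L/2}$ we have $k_0=k_2=4$ and $\Gamma=(1+o(1))\delta^2\Delta/8$. By (b), the probability of convergence to a basis is bounded away from zero. For the larger order $\alpha=L^{0.6}$ it tends to zero. Thus raising the order can lower the probability of success.

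## 5 An Example

The trap of Lemma 3.6 can be seen without probability. Let $n=m+1$, and minimize $x_m+x_{m+1}$ subject to

$$x_j-x_{m+1}=1\quad(j<m),\qquad x_m-x_{m+1}=0,\qquad x\ge0 .$$

The solution is $x^*=(1,\dots,1,0,0)$. The kernel of $A$ is spanned by $\mathbf 1$, so

$$1-\sigma_i(w)=\frac{w_i^{-1}}{\sum_jw_j^{-1}} .$$

Take any positive $x$ whose two smallest components are the last two, with $1/2\le(x_m/x_{m+1})^\alpha\le2$. These points include every strictly feasible point, as well as open sets arbitrarily close to $x^*$. The formula gives $p^1\in[1/3,1]^n$.

If $p^k$ lies in this box, then $1-p_i^{k+1}\le3^\alpha/n$. So the box is invariant when $n\ge3^{\alpha+1}/2$, which for the method of [1] means $n\ge122$. No component then tends to zero.

In this example the near tie between two columns is built in. Theorem 3.1 shows that Gaussian data supply polynomially many near ties that are close enough to have the same effect.

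## 6 Concluding Remarks

The convergence theorem of [1] does not extend to vertices with one zero basic variable, even for typical Gaussian data and arbitrarily good starting points. On the central paths of our test problems, the critical order for restoring convergence is $(\ln n)^{2/3+o(1)}$, in the sense of Theorem 4.1.

These are lower bounds for Algorithm 1, and they do not make the vertex hard to find. Degenerate programs can be finished by the procedures of Ye [12] and Megiddo [13]. Moreover, Lemma 3.4 shows that $p^1$ is within $o(1)$ of $\operatorname{sign}(x^*)$ in the maximum norm. With a fixed tolerance $\varepsilon\in(0,1/2)$, the algorithm would stop there with $m-1$ columns, which determine $x^*$ although they do not form a basis. It is the further iteration that loses this information.

Our constants are very small, and the proofs say nothing about moderate $n$. We have not treated $1<\alpha\le2$, the exponents $\nu=2/3$ and $\nu=1$, or vertices with several zero basic variables.

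## References

[1] R. A. Tapia and Y. Zhang. A cubically convergent method for locating a nearby vertex in linear programming. Technical Report CRPC-TR89018, Rice University, 1989.

[2] R. A. Tapia and Y. Zhang. An optimal-basis identification technique for interior-point linear programming algorithms. *Linear Algebra Appl.*, 152:343–363, 1991.

[3] A. S. El-Bakry, R. A. Tapia, and Y. Zhang. A study of indicators for identifying zero variables in interior-point methods. *SIAM Review*, 36:45–72, 1994.

[4] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *Proc. STOC*, 2015. arXiv:1412.0588.

[5] S. Padmanabhan. Computing Lewis weights to high precision by fixed-point iteration. arXiv:2609.04338, 2026.

[6] Y. Yu. Monotonic convergence of a general algorithm for computing optimal designs. *Ann. Statist.*, 38:1593–1606, 2010.

[7] C. Roos, T. Terlaky, and J.-Ph. Vial. *Theory and Algorithms for Linear Optimization: An Interior Point Approach*. Wiley, 1997.

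[8] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

[9] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In *Advances in Neural Information Processing Systems 28*, 2015.

[10] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 24:2613–2626, 1981.

[11] M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[12] Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Math. Programming*, 57:325–335, 1992.

[13] N. Megiddo. On finding primal- and dual-optimal bases. *ORSA J. Comput.*, 3:63–65, 1991.
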